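# ON THE EFFICIENCY OF CONJUGATE GRADIENT ALGORITHMS WITH RANDOM RESTART

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The conjugate gradient method is studied on strictly convex quadratics, in exact arithmetic, when it must be restarted at least once in every $m$ iterations. A random restart schedule that depends only on $m$ is shown to be nearly as efficient as no restart, for each individual spectrum. Let $\kappa$ be the condition number, let $\delta>0$, and let $m\ge\kappa^\delta$. The expected number of iterations needed to reduce the error by a factor $\varepsilon\ge e^{-\kappa}$ is at most $C_\delta\kappa^\delta$ times the worst-case number for the unrestarted method, the worst case being taken over matrices whose eigenvalues lie in an exponentially thin neighborhood of the given spectrum. A fixed restart period can lose a power of $\kappa$ that does not tend to zero with $\delta$. An asymptotic rate is deduced for the restarted Fletcher-Reeves and Davidon-Fletcher-Powell methods on strongly convex $C^2$ functions.

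## 1. Introduction

Meyer [10] gave conditions under which a monotonic algorithm with periodic restart has a convergent sequence of iterates, and showed that aperiodic restart can destroy this property. (At a *restart*, everything but the current point is discarded. The iterations between two restarts form a *cycle*, and their number is its *length*.) His leading examples were the conjugate gradient and Davidon-Fletcher-Powell methods. Here we ask how much of their speed must be given up in exchange for restart. In this respect periodic restart turns out to be the harmful choice.

Let $f$ be a quadratic with positive definite Hessian $A$ and minimizer $x^*$. Scale $A$ so that its spectrum $K$ has least element $1/\kappa$ and greatest element $1$. For $0<\zeta\le\frac12$, define the *widened spectrum* $K_\zeta$ to be the union of the intervals $[(1-\zeta)\lambda,(1+\zeta)\lambda]$, $\lambda\in K$, and put

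$$T(\varepsilon)=\min\{\deg q:\ q(0)=1,\ |q|\le\varepsilon\text{ on }K_\zeta\}.$$

By a result of Greenbaum [6], this is exactly the worst-case number of unrestarted iterations needed to reduce $\|x-x^*\|_A$ by the factor $\varepsilon$, over all problems with spectrum in $K_\zeta$. (Slightly widened spectra also describe the unrestarted method in floating point; see [7].) It is always $O(\sqrt\kappa\log(2/\varepsilon))$, and it is much smaller when the eigenvalues are favorably distributed.

A fixed cycle length $\ell$ can lose both advantages. It follows from Forsythe [5] that on the order of $(\kappa/\ell)\log(1/\varepsilon)$ iterations may be needed, even for a favorable spectrum (see the Appendix). The dynamics of this case is analyzed in Colbrook, Stepaniants and Townsend [4]. Benefits from varying the length were observed numerically by Pronzato, Wynn and Zhigljavsky [11] and, for GMRES, by Baker, Jessup and Kolev [2].

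We will prove (Theorem 5.2) that a random schedule with lengths at most $m$ needs, in expectation, at most

$$C_\delta\,\kappa^\delta\,T(\varepsilon)$$

iterations. This holds for $m\ge\kappa^\delta$, $e^{-\kappa}\le\varepsilon\le\frac12$, and $\zeta$ as small as $\frac12\exp(-\kappa^\eta)$, where $\eta>0$ depends only on $\delta$. The algorithm is monotonic and uses no information about $A$. (The random step sizes of Altschuler and Parrilo [1] also accelerate a method without memory, but they are tuned to a known interval containing the spectrum.)

The constant $C_\delta$ comes from a compactness argument and is not explicit. We do not treat rounding errors, the case $\zeta=0$, or lengths bounded independently of $\kappa$.

## 2. Runs with Periodic Restart

Throughout, $\kappa$ is assumed sufficiently large, $C$ denotes absolute constants, and $\Lambda=\lceil\log 2\kappa\rceil$.

A *state* is a positive measure $\omega$ on $K$ of mass at most $1$. It records how the normalized error $f(x)-f(x^*)$ is distributed over the eigenspaces. We write $d\nu=\lambda\,d\omega$. A cycle of length $\ell$ replaces $\omega$ by $R^2\omega$, where $R$ minimizes $\int R^2d\omega$ subject to $R(0)=1$ and $\deg R\le\ell$.

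If $\omega$ has more than $\ell$ points of support, the following facts are standard [12].

* $R$ is $\nu$-orthogonal to all polynomials of degree less than $\ell$. It has $\ell$ simple roots in $[1/\kappa,1]$, called the roots of the cycle.
* These roots are the minimax values of the Rayleigh quotient $\int\lambda p^2d\nu/\int p^2d\nu$ on the polynomials of degree less than $\ell$. The smallest, $\mu_\ell(\omega)$, is thus nonincreasing in $\ell$.
* They are the nodes of a quadrature rule for $\nu$ that has positive weights and is exact up to degree $2\ell-1$.

The *reach* of the cycle is $\alpha=-R'(0)$, the sum of the reciprocals of its roots. Clearly

$$|R|\le\kappa^\ell\ \text{ on }[0,1],\qquad 0\le R(\lambda)\le e^{-\alpha\lambda}\ \text{ on }[0,\mu_\ell(\omega)].\tag{2.1}$$

A *run* is a succession of cycles of one length $\ell$. If there are $c$ of them, its *cost* is $\ell c$. A state is *slow of order $j$* if $\int q^2d\omega>\frac12$ whenever $q(0)=1$ and $\deg q\le j$.

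**Lemma 2.1:** Let $\omega$ be slow of order $\ell\Lambda$. Then the run of length $\ell$ from $\omega$ never reaches the minimizer. If its $k$-th cycle has a root $\le y$, then

(a) any $w\ge\Lambda$ consecutive cycles among the first $k$ have total reach at least $w/(40y)$;

(b) $\mu_{\ell\Lambda}(\omega)\le20\ell y$.

**Proof:** For $s\ge0$ and the current state, put $\langle p,q\rangle=\int pq\,(\lambda+s)^{-1}d\nu$. If $\deg q\le\ell$, orthogonality gives $\langle R,q\rangle=q(-s)\langle R,1\rangle$. Hence

$$\rho(s)\equiv\min_{\deg q\le\ell,\ q(-s)=1}\frac{\|q\|^2}{\|1\|^2}=\frac{\|R\|^2}{R(-s)^2\|1\|^2}=\frac{\langle R,1\rangle^2}{\|R\|^2\|1\|^2}.$$

For each competing $q$ we have $\|qR\|\,\|1\|\ge\langle qR,1\rangle=\langle R,1\rangle$. So $\rho(s)$ is nondecreasing along the run. (This is Forsythe's monotonicity argument [5], applied to $A+sI$.)

Now $\rho(0)$ is the factor by which a cycle multiplies the mass. It therefore stays positive, and any $\Lambda$ consecutive cycles multiply the mass by more than $\frac12$, because the first $\Lambda$ do.

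Consider the $k$-th cycle. Let $y_0\le y$ be its smallest root and let $p=R/(1-\lambda/y_0)$. Quadrature gives

$$\int\lambda p^2d\nu=y_0\int p^2d\nu,\qquad \int p^2d\nu=p(y_0)\int p\,d\nu,$$

with $0<p(y_0)\le1$. The Cauchy-Schwarz inequality then gives $\int p^2d\nu\le(y_0+s)\|1\|^2$. Taking $q=-\lambda p/(s\,p(-s))$ and using $p(-s)\ge1$, we obtain $\rho(s)\le y_0(y_0+s)/s^2$. With $s=10y$, it follows that $\rho(s)\le0.11<e^{-2}$ for each of the first $k$ cycles.

Such a cycle multiplies $\|1\|^2$ by $\rho(s)R(-s)^2\le e^{-2+2s\alpha}$. On the other hand, $\lambda/(\lambda+s)$ varies on $K$ by a factor of at most $\kappa$. So $\Lambda$ consecutive cycles multiply $\|1\|^2$ by at least $1/(2\kappa)\ge e^{-\Lambda}$. Their total reach is therefore at least $\Lambda/(20y)$, and (a) follows.

In particular, one of the first $\Lambda$ cycles has a root $\le20\ell y$. (This is immediate if $k\le\Lambda$.) The smallest root of that cycle is the Rayleigh quotient, for the initial state, of a polynomial of degree less than $\ell\Lambda$. This proves (b). ∎

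A state will be called *$(D,t)$-safe* if no run from it of length at most $D$ ever has a root $\le t$. By (b), for a state that is slow of order $D\Lambda$,

$$\omega\text{ is not }(D,t)\text{-safe}\ \Longrightarrow\ \mu_{D\Lambda}(\omega)\le20Dt.\tag{2.2}$$

## 3. The Widened Spectrum

Put $H=\log(\kappa^8/\zeta)$, and assume $H\le\kappa$. The polynomials in the definition of $T(\varepsilon)$ may be taken to have all their roots in the convex hull of $K_\zeta$. Indeed, replacing $u$ by the nearest point of $[1/\max K_\zeta,\,1/\min K_\zeta]$ does not increase $|1-\lambda u|$ on $K_\zeta$.

Let $P$ be such a polynomial for $T\equiv T(\frac12)$, and define

$$F(s)=\sum_{P(y)=0}\min(1,s/y),$$

counting multiplicities. Then $F$ is nondecreasing, $F(s)/s$ is nonincreasing, and

$$F(1)\le T,\qquad F(1/(2\kappa))\ge\tfrac14.\tag{3.1}$$

The last inequality follows from $1-a\sum1/y\le P(a)\le\frac12$ at $a=\min K_\zeta$.

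We will show that $F(\theta)/F(s)$ measures the degree needed to suppress the eigenvalues in $[s,\theta]$. The widening is used only in the next lemma, which discretizes a logarithmic potential in the familiar way.

**Lemma 3.1:** Let $Q(0)=1$, and let the roots $y_1\le\dots\le y_n$ of $Q$ lie in $[1/(2\kappa),2]$, where $n\le\kappa^2$. For a positive integer $w$, put $S=\prod_{jw\le n}(1-\lambda/y_{jw})$. If $I\subset[0,2]$ is a closed interval of length $|I|\ge\zeta/\kappa$, then

$$\max_I|S|\le e^{6H}\big(\max_I|Q|\big)^{1/w}.$$

**Proof:** Suppose that $\lambda\in I$ is at distance at least $|I|/(8n^3)$ from every root. The numbers $\log|1-\lambda/y_i|$ lie in $[-H,H]$, and as $i$ increases they first decrease and then increase. Their total variation is thus at most $4H$. Comparing each block of $w$ terms with its last term, and allowing for an incomplete final block, we get

$$w\log|S(\lambda)|\le\log|Q(\lambda)|+5Hw.$$

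Every point of $I$ is within $|I|/(4n^2)$ of such a $\lambda$. By Markov's inequality [3], $|S'|\le2n^2|I|^{-1}\max_I|S|$ on $I$. So $\max_I|S|$ is at most twice the bound at these points. ∎

Let $e^{-\kappa}\le\varepsilon\le\frac12$, so that $T(\varepsilon)\le\kappa^2$. Applying the lemma to a polynomial for $T(\varepsilon)$, with $w=\lfloor\log(1/\varepsilon)/(7H)\rfloor$, gives

$$T\log(1/\varepsilon)\le14H\,T(\varepsilon).\tag{3.2}$$

(If $w=0$, this follows from $T\le T(\varepsilon)$.)

**Lemma 3.2:** If $1/(2\kappa)\le s\le\theta\le2$, there is a polynomial $G$ with $G(0)=1$, $\deg G\le CH^2F(\theta)/F(s)$, and $|G|\le\kappa^{-2}$ on $K\cap[s,\theta]$.

**Proof:** Let $j=\lceil144H\rceil$. Form $Q$ from $P^j$ by replacing all the roots $y>2\theta$ by $\lceil2\theta\sum1/y\rceil$ roots at $\theta$, the sum being over the replaced roots. For these roots $1-\lambda/y\ge e^{-2\lambda/y}$ on $[0,\theta]$, so $|Q|\le|P|^j$ there. Moreover,

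$$n\equiv\deg Q\le3jF(\theta)\le\kappa^2,\qquad \sum_{Q(y)=0}\min(1,s/y)\ge jF(s)\ge36H.$$

Form $S$ as in Lemma 3.1, with $w=\lfloor jF(s)/(36H)\rfloor$. Then $\deg S\le CHF(\theta)/F(s)$. Using the intervals $[(1-\zeta)\lambda,\lambda]$, we find that $|S|\le e^{6H}$ on $K\cap[s,\theta]$. The sum of $\min(1,s/y)$ over the roots of $S$ is at least $jF(s)/w-1\ge35H$. Hence

$$S(-s/4)\ge e^{7H}\ge6(n+1)e^{6H}.$$

Write $S=\sum c_i(-\lambda)^i$, where $c_i\ge0$, and let $h$ maximize $c_i(s/4)^i$. Then $c_hs^h\ge6e^{6H}$, and $c_is^i\le4^{i-h}c_hs^h$ for $i<h$. The polynomial

$$Z=\Big(S-\sum_{i<h}c_i(-\lambda)^i\Big)\Big/\big(c_h(-\lambda)^h\big)$$

therefore has $Z(0)=1$ and $|Z|\le\frac16+\frac13$ on $K\cap[s,\theta]$. Take $G=Z^{\lceil2\log_2\kappa\rceil}$. ∎

## 4. The Trap Approach

If a random schedule were slow, there would be a family of states from which almost no choice of run could escape. We now give such families a definition that also permits an induction on the scale of the roots.

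Let $1/(2\kappa)\le t$, $\theta\le1$, $k\ge1$, and $d\le D$. A *trap* of depth $b\ge1$, with parameters $(\theta,t,n,k,d,D)$, is a chain $\mathcal R_0\supset\dots\supset\mathcal R_b\ne\emptyset$ of sets of states with the following properties.

(1) Every $\omega\in\mathcal R_0$ is slow of order $D^2$ and has $\mu_d(\omega)\le\theta$.

(2) If $\omega\in\mathcal R_i$, $i\ge1$, and $M\in[2,D]$ is a power of two, then at least half of the integers $\ell\in(M/2,M]$ are *good*. This means that a run of length $\ell$ from $\omega$ ends in $\mathcal R_{i-1}$ whenever its number of cycles is a power of two, its cost is at most $n$, and it has no root $\le t$.

(3) If $\omega\in\mathcal R_i$, $i\ge1$, there is a $(D,t)$-safe state $\omega'\in\mathcal R_{i-1}$ with $\omega'\le e^k\omega$.

Observe that (1) and (3) imply $t<\theta$.

**Lemma 4.1:** In a trap, let $\omega\in\mathcal R_1$ and $y\ge t$. Suppose that $G(0)=1$, $\deg G\le a$, and $\int_{(y/2,\,2\theta]}G^2d\omega\le\kappa^{-4}$. If $\ell=32d(a+2\Lambda+1)\le\min(D,n)$, then $\mu_\ell(\omega)\le y$.

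**Proof:** Suppose that $\mu_\ell(\omega)>y$. Then no shorter cycle from $\omega$ has a root $\le t$.

Take the power of two $M\in(\ell/4,\ell/2]$. Among the good lengths in $(M/2,M]$ we can choose at least $M/(8d)>a+2\Lambda+1$ that are pairwise at least $2d$ apart. For each such $j$, let $R_j$ be the polynomial of the cycle of length $j$. By (2) and (1), there is a $p_j$ of degree less than $d$ such that $p_jR_j$ has Rayleigh quotient at most $\theta$.

These products have degree less than $\ell$. They are mutually orthogonal for both $\nu$ and $\lambda\nu$, because $\deg(\lambda p_jp_{j'}R_j)<j'$ when $j'\ge j+2d$. By the minimax principle, the cycle of length $\ell$ has more than $a+2\Lambda+1$ roots $\le\theta$.

Let $U=\prod(1-\lambda/z)$, taken over its remaining roots $z>\theta$, and let $q=GU$. Then $\deg(\lambda^{2\Lambda}q)<\ell$, and quadrature gives

$$\int\lambda^{4\Lambda}q^2d\nu\le\theta^{4\Lambda}\int q^2d\nu.$$

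So the set $\lambda>2\theta$ carries at most the fraction $2^{-4\Lambda}\le(2\kappa)^{-2}$ of $\int q^2d\nu$. Since $|U|\le1$ on $[0,2\theta]$, the set $(y/2,2\theta]$ carries at most $\kappa^{-4}$. By slowness, $\int q^2d\nu>1/(2\kappa)$. The Rayleigh quotient of $q$ is therefore at most $y/2+2\kappa^{-3}+(2\kappa)^{-2}\le y$, a contradiction. ∎

One case will be used several times. Take $s\le\theta$ and $G=(1-\lambda/(2\theta))^a$, with $a=\lceil6(\theta/s)\log\kappa\rceil$. Then, for $\omega\in\mathcal R_1$ and $y\ge t$,

$$\omega\big((y/2,s]\big)\le\kappa^{-5}\ \Longrightarrow\ \mu_\ell(\omega)\le y.\tag{4.1}$$

Here $\ell\le Cd\Lambda\theta/s$ does not depend on $\omega$, and we require $\ell\le\min(D,n)$.

A sequence of traps, each with its own $K$ and $\zeta$, will be called *$\tau$-regular* ($\tau>0$) if

$$\kappa\to\infty,\quad b\to\infty,\quad H=\kappa^{o(1)},\quad d=\kappa^{o(1)},\quad D=\lceil\kappa^\tau\rceil.$$

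The *excess* of a trap is $X=nF(t)/(kF(\theta))$. Note that $n/k\ge X$.

**Theorem 4.2:** In every $\tau$-regular sequence of traps, $X\le\kappa^{o(1)}$.

**Proof:** Call $\beta$ *valid* if $X\le(\theta/t)^\beta\kappa^{o(1)}$ in every $\tau$-regular sequence, for every $\tau$. We will show that $1$ is valid, and that $\beta/(1+\beta)$ is valid whenever $\beta\in(0,1]$ is. Then $1/j$ is valid for all $j$, and the theorem follows because $\theta/t\le2\kappa$.

Let $\beta'$ be $1$ or $\beta/(1+\beta)$, as the case may be, and suppose that $\beta'$ is not valid. Then for some $\tau,\xi>0$ and $v\ge0$ there is a $\tau$-regular sequence with

$$\theta/t=\kappa^{v+o(1)},\qquad X\ge\kappa^{\beta'v+\xi-o(1)}.\tag{4.2}$$

Fix $\tau$ and $\xi$. The set of such $v$ is closed, by diagonal selection, so we may take $v$ minimal. We pass to subsequences freely.

If $v=0$, then (4.1) with $y=t$ and $s=t/2$ contradicts the existence of a safe state in $\mathcal R_1$. So $v>0$. Put $\sigma=\min(\tau,\xi,v)/4$ and $b'=\lfloor b/2\rfloor$.

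*Step 1: a starting state.* For some $\gamma\in(0,\sigma]$, infinitely many of the sets $\mathcal R_{b'}$ contain a $(\lfloor\kappa^\gamma\rfloor,\theta\kappa^{-\sigma})$-safe state $\omega_0$.

Indeed, otherwise we could let $\gamma\to0$ slowly and have no such state. By (2.2), the chains $\mathcal R_{b'}\supset\dots\supset\mathcal R_b$ would then form a $\tau$-regular sequence with $\theta$ replaced by $\theta\kappa^{-\sigma+o(1)}$. The excess would be no smaller, contradicting the minimality of $v$.

*Step 2: emptying an interval.* Choose a length $\ell\in(\kappa^\gamma/4,\kappa^\gamma]$ that is good for $\omega_0$, and consider the run of that length. All its roots exceed $\theta\kappa^{-\sigma}$, which exceeds $4t$. Let $J$ be maximal subject to $\ell2^J\le n$. For each $i\le J$, the state after $2^i$ cycles lies in $\mathcal R_{b'-1}$.

Let $z\le\theta$ be the smallest root of cycle $2^J+1$. Apply Lemma 4.1 to the state before that cycle, with $y=z/2$ and with $G$ from Lemma 3.2 for the interval $[z/4,2\theta]$. The length in Lemma 4.1 must exceed $\ell$, since otherwise $z\le z/2$. Thus

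$$F(\theta)/F(z)\ge\kappa^{\gamma-o(1)}.$$

For $i\le J$, let $z_i$ be the smallest root among cycles $2^i+1,\dots,2^J+1$. These numbers are nondecreasing and lie in $[1/\kappa,z]$. With $I=\lceil\sqrt{\log\kappa}\rceil$, some $i\in(J-I,J]$ therefore has $z_i\le\kappa^{1/I}z_{i-1}$. Put $t_1=z_{i-1}$.

Cycles $2^{i-1}+1,\dots,2^i$ have no root below $t_1$. There are $n\kappa^{-\gamma-o(1)}\ge\Lambda$ of them, and they precede a cycle with the root $z_i$. By Lemma 2.1(a), their total reach is at least $n\kappa^{-\gamma-o(1)}/t_1$. By (2.1), the state $\omega_1\in\mathcal R_{b'-1}$ after $2^i$ cycles satisfies

$$\omega_1([y,t_1])\le\exp\big(-n\kappa^{-\gamma-o(1)}y/t_1\big),\qquad0<y\le t_1.\tag{4.3}$$

We may assume that $\theta/t_1=\kappa^{x+o(1)}$ and $F(\theta)/F(t_1)=\kappa^{g+o(1)}$. Then

$$0<\gamma\le g\le x\le\sigma.$$

*Step 3: the case $\beta'=1$.* By (4.2) and (4.3),

$$\omega_1([t/2,t_1])\le\exp(-k\kappa^{\xi-\sigma-o(1)}).$$

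The safe state $\omega'$ supplied by (3) thus has $\omega'([t/2,t_1])\le\kappa^{-5}$. By (4.1), $\mu_{\ell'}(\omega')\le t$ for some $\ell'\le\kappa^{\sigma+o(1)}\le\min(D,n)$. This contradicts its safety, so $1$ is valid.

*Step 4: the case $\beta'=\beta/(1+\beta)$.* Fix $\eta\in(0,\sigma/3]$, and put

$$\theta_2=t_1\kappa^{-\beta x},\qquad h=n\kappa^{-g-\beta x-\eta},\qquad B=\lceil1/\eta\rceil,\qquad D_1=\lceil\kappa^\eta\rceil.$$

Then $\theta_2>t$ and $h/k\ge\kappa^{\sigma}$. Define

$$\mathcal R_i'=\{\omega\in\mathcal R_i:\ \omega([\theta_2/2,t_1])\le e^{-(i+1)h}\}.$$

By (4.3), $\omega_1\in\mathcal R_i'$ for all $i$ up to a bound that tends to infinity.

We claim that for all large $\kappa$ there are $j\ge1$ and $\omega_*\in\mathcal R'_{jB}$ such that

$$\text{no }\omega\in\mathcal R'_{(j-1)B}\text{ with }\omega\le e^{Bh}\omega_*\text{ is }(D_1,t_1)\text{-safe}.\tag{4.4}$$

Suppose not. Along a subsequence, the sets $\mathcal R'_{0}\supset\mathcal R'_{B}\supset\mathcal R'_{2B}\supset\cdots$ then give traps with parameters $(\theta,t_1,n,Bh,d,D_1)$ and depths tending to infinity. Property (1) is inherited. Property (2) holds because a run with no root $\le t_1$ does not increase the measure on $[0,t_1]$. Property (3) is the negation of the claim. This sequence is $\eta$-regular and has excess $\kappa^{\beta x+\eta+o(1)}$, while $\theta/t_1=\kappa^{x+o(1)}$. That contradicts the validity of $\beta$, and the claim follows.

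For $0\le i\le B$, let

$$\mathcal R''_i=\{\omega\in\mathcal R'_{(j-1)B+i}:\ \omega\le e^{(B-i)h}\omega_*\},$$

so that $\omega_*\in\mathcal R''_B$. Put $n''=h/(2\log\kappa)$. By (2.1), a run of cost at most $n''$ multiplies a state by at most $e^h$. The same bound holds for the passage in (3), since $k\le h$. Together with (4.4) and (2.2), this shows that the sets $\mathcal R''_i$ form a trap with parameters

$$\big(\min(1,20D_1t_1),\ t,\ n'',\ k,\ D_1\Lambda,\ D\big).$$

Each of its states gives mass at most $e^{-h}\le\kappa^{-5}$ to $[\theta_2/2,t_1]$. Apply (4.1) in this trap, with $y=\theta_2$ and $s=t_1$. We obtain $\mu_{\ell'}\le\theta_2$ throughout $\mathcal R''_1$, for some $\ell'\le\kappa^{2\eta+o(1)}\le\min(D,n'')$.

Hence $\mathcal R''_1\supset\dots\supset\mathcal R''_B$ is a trap of depth $B-1$ with parameters $(\theta_2,t,n'',k,\ell',D)$. Put $v'=v-(1+\beta)x$, so that $\theta_2/t=\kappa^{v'+o(1)}$. Since $F(\theta_2)\le F(t_1)$, the excess of this trap is at least

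$$X\kappa^{-\beta x-\eta-o(1)}\ge\kappa^{\beta'v'+\xi-\eta-o(1)}.$$

Letting $\eta\to0$ slowly produces a $\tau$-regular sequence that satisfies (4.2) with $v'<v$. This contradicts the minimality of $v$. ∎

## 5. Monotonic Algorithms with "Random Restart"

Let $m$ be the largest permitted cycle length. A *stage with budget $N$* is the following procedure, with fresh random choices at each use:

(a) choose $M$ uniformly from the powers of two in $[1,\min(m,N)]$;

(b) choose $\ell$ uniformly from the integers in $(M/2,M]$;

(c) choose $c$ uniformly from the powers of two in $[1,N/\ell]$;

(d) perform $c$ conjugate gradient cycles of length $\ell$.

A stage takes at most $N$ iterations. Put $p=\frac12(1+\log_2N)^{-2}$.

**Theorem 5.1:** For each $\delta\in(0,1)$ there are $\eta>0$, $\kappa_0$ and an integer $B$ with the following property. Suppose that

$$\kappa\ge\kappa_0,\qquad m\ge\kappa^\delta,\qquad \tfrac12e^{-\kappa^\eta}\le\zeta\le\tfrac12,\qquad N\ge\kappa^{\delta/2}T.$$

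Then, from any starting point, $B$ consecutive stages with budget $N$ halve $f(x)-f(x^*)$ with probability at least $p^B$.

**Proof:** Let $\mathcal R_i$ be the set of states from which the probability of having mass at most $\frac12$ after $i+1$ stages is less than $p^{i+1}$. These sets are nested. If the theorem is false, there is a sequence of problems with $\kappa\to\infty$, $H=\kappa^{o(1)}$, and $\mathcal R_b\ne\emptyset$ for some $b\to\infty$. We will show that these chains are traps with parameters

$$(1,\ 1/(2\kappa),\ N,\ 1,\ 1,\ \lceil\kappa^{\delta/5}\rceil).$$

The event that $M$ takes its largest value and $c=1$ has probability at least $2p$. So from any state in $\mathcal R_0$, some cycle of length greater than $\min(m,N)/4\ge D^2$ leaves mass greater than $\frac12$. This gives (1).

From a state in $\mathcal R_i$, one stage leads outside $\mathcal R_{i-1}$ with probability less than $p$. If more than half of the lengths in some $(M/2,M]$ were not good, that probability would exceed $p$. This gives (2).

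All roots are at least $1/\kappa$, so (3) holds with $\omega'=\omega$.

By (3.1), the excess is at least $N/(4T)\ge\kappa^{\delta/2}/4$. This contradicts Theorem 4.2. ∎

The need to know $T$ is removed by dividing the work among all budgets, as in Luby, Sinclair and Zuckerman [9]. *Algorithm R* proceeds in rounds $j=0,1,2,\dots$. In round $j$ it performs, for $i=0,\dots,j$ in turn, $2^{j-i}$ stages with budget $2^i$. The whole schedule depends only on $m$ and may be drawn in advance.

**Theorem 5.2:** For each $\delta\in(0,1)$ there are $\eta>0$ and $C_\delta$ with the following property. Let $f$ be any strictly convex quadratic, in any dimension, with condition number $\kappa$. Let $m\ge\kappa^\delta$, $\zeta=\frac12\exp(-\kappa^\eta)$, and $e^{-\kappa}\le\varepsilon\le\frac12$. From any starting point, the expected number of iterations used by Algorithm R to reduce $\|x-x^*\|_A$ by the factor $\varepsilon$ is at most

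$$C_\delta\,\kappa^\delta\,T(\varepsilon).$$

**Proof:** For bounded $\kappa$ a bounded number of cycles suffices, since each begins with a steepest descent step. So let $\kappa$ be large. Take $\eta\le\delta/4$ and $B$ as in Theorem 5.1, and let $N$ be the least power of two with $N\ge\kappa^{\delta/2}T$. Then $1/p\le C\log^2\kappa$.

Divide the stages with budget $N$ in each round into groups of $B$ consecutive stages. We need $J=\lceil2\log_2(1/\varepsilon)\rceil$ halvings of the error, and no intervening stage increases it. By Theorem 5.1, the number $W$ of groups required is stochastically dominated by a sum of $J$ independent geometric variables with mean $p^{-B}$. Putting $Y=Jp^{-B}$, we have $\mathbb EW\le Y$ and $\mathbb EW^2\le2Y^2$.

The first round with $2^j\ge NBW$ contains $W$ groups. The work through that round is at most $CNBW\log(2NBW)$. Since $W\log(W/Y)\le W^2/Y$, its expectation is at most $CNBY\log(2NBY)$. As $\log(1/\varepsilon)\le\kappa$, this is at most

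$$C_\delta\,\kappa^{\delta/2}(\log\kappa)^{2B+1}\,T\log(1/\varepsilon).$$

Now apply (3.2), using $H\le C_\delta\kappa^{\delta/4}$. ∎

In particular, the expected work is $O_\delta(\kappa^{1/2+\delta}\log(1/\varepsilon))$ for every spectrum. Theorem 5.1 also carries over, asymptotically, to the nonlinear methods considered in [10].

**Theorem 5.3:** Let $f$ be a strongly convex $C^2$ function with minimizer $x^*$. Suppose that $A=\nabla^2f(x^*)$, $m$, $\zeta$ and $N$ satisfy the hypotheses of Theorem 5.1. Apply the Fletcher-Reeves method, or the Davidon-Fletcher-Powell method reset to the identity at each restart, with exact line searches. Let the restarts be determined by successive stages with budget $N$. Then the iterates converge to $x^*$, and with probability one

$$\limsup_{i\to\infty}\ \frac1i\log\big(f(x_i)-f(x^*)\big)\le-\frac{p^B\log(4/3)}{BN}.$$

**Proof:** The iterates converge because the methods are monotonic and every cycle begins with a steepest descent step.

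We claim that, from every $x\ne x^*$ close enough to $x^*$, $B$ stages multiply the error by at most $\frac34$ with probability at least $p^B$. Suppose that this fails along a sequence $x\to x^*$. Put $r^2=f(x)-f(x^*)$ and

$$f_r(z)=\big(f(x^*+rz)-f(x^*)\big)/r^2.$$

Both methods are invariant under this scaling. The functions $f_r$ are uniformly strongly convex and converge locally in $C^1$ to $\frac12z^TAz$. We may assume that the scaled starting points converge.

On the limiting quadratic both methods produce the conjugate gradient iterates [8]. There are finitely many outcomes of $B$ stages. Consider one that halves the quadratic error. Until the halving occurs, the gradients and steps are nonzero, so the line searches and updates depend continuously on the data. For small $r$, the same outcome therefore reduces $f_r$ from $1$ to less than $\frac34$. By Theorem 5.1 these outcomes have total probability at least $p^B$, which proves the claim.

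Each group of $B$ stages uses at most $BN$ iterations, so the rate follows from the strong law of large numbers. ∎

## APPENDIX

The examples use the following consequence of [5] and [6]. Given $\ell$ and a compact set in $(0,\infty)$, there is a state supported on at most $\ell+1$ of its points for which the first cycle attains the minimax value of degree $\ell$. By the monotonicity of $\rho(0)$, no later cycle of that length does better.

**Example 1:** On $[1/\kappa,1]$ the minimax value is $1/\cosh(\ell a)$, where $\cosh a=(\kappa+1)/(\kappa-1)$. For $\kappa\ge4$ it is at least $\exp(-5\ell^2/\kappa)$. Restart with period $\ell$ may therefore need $(\kappa/(5\ell))\log(1/\varepsilon)-\ell$ iterations. For $\ell\le\kappa^\delta$ and fixed $\varepsilon$, with $\delta<\frac12$, this is at least of order $\kappa^{1-\delta}$. Algorithm R, under the same limit on the lengths, needs $O_\delta(\kappa^{1/2+\delta})$ in expectation.

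**Example 2:** Let the spectrum lie in $[\kappa^{-1},\kappa^{-3/4}]\cup[\kappa^{-1/4},1]$. Take a Chebyshev polynomial of degree $O(\kappa^{1/8})$ for the widened lower interval. Multiply it by one of degree $O(\kappa^{1/4}\log\kappa)$ for the widened upper interval, which offsets the growth of the first factor there. This shows that $T=O(\kappa^{1/4}\log\kappa)$. For fixed $\varepsilon$, Algorithm R thus needs $O_\delta(\kappa^{1/4+\delta}\log\kappa)$ iterations in expectation, far fewer than $\sqrt\kappa$ when $\delta$ is small.

Periodic restart gains nothing from the gap. A polynomial $q$ of degree $\ell\le\kappa^{1/8}$ that is bounded by $1$ on the upper interval is bounded by $C$ on $[0,1]$, by Chebyshev's growth bound [3]. If $q(0)=1$, Markov's inequality gives $q(1/\kappa)\ge1-C\ell^2/\kappa$. So for every such period there is a problem, with spectrum in these two intervals, on which halving the error takes at least a constant multiple of $\kappa/\ell$ iterations.

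## REFERENCES

1. J. M. Altschuler and P. A. Parrilo, "Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule", arXiv:2412.05790, 2024.

2. A. H. Baker, E. R. Jessup and Tz. V. Kolev, "A simple strategy for varying the restart parameter in GMRES(m)", J. Comput. Appl. Math., 230 (2009), pp. 751-761.

3. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

4. M. J. Colbrook, G. Stepaniants and A. Townsend, "A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics", arXiv:2609.04659, 2026.

5. G. E. Forsythe, "On the asymptotic directions of the s-dimensional optimum gradient method", Numer. Math., 11 (1968), pp. 57-76.

6. A. Greenbaum, "Comparison of splittings used with the conjugate gradient algorithm", Numer. Math., 33 (1979), pp. 181-193.

7. A. Greenbaum, "Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences", Linear Algebra Appl., 113 (1989), pp. 7-63.

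8. H. Y. Huang, "Unified approach to quadratically convergent algorithms for function minimization", J. Optim. Theory Appl., 5 (1970), pp. 405-423.

9. M. Luby, A. Sinclair and D. Zuckerman, "Optimal speedup of Las Vegas algorithms", Inform. Process. Lett., 47 (1993), pp. 173-180.

10. R. R. Meyer, "On the convergence of algorithms with restart", University of Wisconsin Computer Sciences Department Technical Report #225, Madison, Wisconsin, October 1974.

11. L. Pronzato, H. P. Wynn and A. Zhigljavsky, "A dynamical-system analysis of the optimum s-gradient algorithm", in *Optimal Design and Related Areas in Optimization and Statistics*, Springer, New York, 2009, pp. 39-80.

12. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, R.I., 1975.
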